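# Consensus Lotteries under Limited Interaction: Optimal Bounds Beyond Two Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery over $m$ alternatives must be approved by $n$ agents. Each agent follows a hidden linear rule of precision $\varepsilon$ and answers only accept/reject queries. The optimal number of queries, and the optimal number of rounds when a round holds at most $B$ queries, were known only for $m=2$. We determine both for every fixed $m$, with and without randomization: they have the same order as for two alternatives. When $m$ grows, our randomized bounds lose only a polynomial in $m$, and our deterministic bounds lose at most a further factor $\mathcal O(\log\log(4/\varepsilon))$. The main tool is a deterministic schedule that satisfies a few agents at a time, audits the others occasionally, and merges the resulting proposals through a centerpoint. For two alternatives, we also show that the randomized query complexity with any fixed number $R\ge2$ of rounds is $n+(n/\varepsilon)^{2/R}$, up to a factor $\mathcal O(\log^3 n)$.

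## 1 Introduction

When several parties can each veto a deployment, a randomized plan may succeed where every fixed plan fails. Choo et al. (2026) formalized the search for such a *consensus lottery* among parties who only accept or reject proposals. Anonymous (2027) added limits on the number of feedback rounds and on the number of queries per round. Their main theorem gives the optimal query and round counts for two alternatives under the second limit.

That theorem relies on the order of the line. If one reviewer finds a 50% share of a new model sufficient and another demands more, the first reviewer never has to be consulted again. With three alternatives this inference fails. A thousand reviewers may accept a proposal before the last one rejects it, and any of the thousand may object to the revision. Existing algorithms therefore either learn every constraint or poll everyone about $\log n$ times.

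We ask whether these extra costs are necessary, and how much randomization can save when the number of rounds is fixed.

### 1.1 Our Results

Write $L=\log(1/\varepsilon)$. For $m=2$, the optimal round counts with at most $B$ queries per round have orders

$$\rho_{\rm det}=1+\frac nB+\frac{L}{\log(2+\min\{B,BL/n\})},\qquad \rho_{\rm rand}=1+\frac nB+\frac{L}{\log(B+1)},$$

and the optimal query count is $\Theta(n+L)$ (Anonymous, 2027, Theorem 4.6).

**Any number of alternatives.** Our main result, Theorem 4.4, extends all of these bounds to every fixed $m$ (Table 1). It also controls the dependence on $m$. The randomized bounds grow by a factor $m^{\mathcal O(1)}$, and the deterministic bounds by a factor $m^{\mathcal O(1)}\kappa$, where
$$\kappa=\min\{4^m,\;1+\log L\}.$$
Some polynomial growth is unavoidable: $\Omega(\min\{m,n\}^2L)$ queries are needed (Proposition 4.5). The earlier lower bound was linear in $\min\{m,n\}$.

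Table 1: Fixed $m\ge3$. The earlier bounds are from Choo et al. (2026) and Anonymous (2027, Theorems 4.4–4.5).

| Cost | Earlier upper bound | This paper |
|---|---|---|
| Queries, deterministic | $\mathcal O(nL)$ | $\Theta(n+L)$ |
| Queries, randomized | $\mathcal O((n+L)\log n)$ | $\Theta(n+L)$ |
| Rounds, deterministic | $\mathcal O(1+L/\log(1+B/n))$ | $\Theta(\rho_{\rm det})$ |
| Rounds, randomized | $\mathcal O(\rho_{\rm rand}\log n)$ | $\Theta(\rho_{\rm rand})$ |

**Two alternatives: randomization within a fixed number of rounds.** Anonymous (2027) proved the lower bound $\Omega(n+R\varepsilon^{-2/R})$ and the three-round upper bound $\mathcal O(n+\sqrt n\,\varepsilon^{-2})$, and left the general question open. Theorem 3.1 gives the answer $n+(n/\varepsilon)^{2/R}$ for every fixed $R\ge2$, up to a factor $\mathcal O(\log^3n)$.

### 1.2 Related Work

**Eliciting lotteries.** We use the model of Choo et al. (2026). From Anonymous (2027) we take the two-alternative lower bounds, the test for strict acceptance, and the choice of batch parameter in the deterministic round bound. Teh & Goldberg (2026a;b) use the same oracle to minimize violations when unanimity is impossible. On the line, Gao et al. (1993) find the maximum of $n$ elements of a universe $U$ with $\Theta(n+\log|U|)$ unary queries, and Brânzei et al. (2020) study search in rounds.

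**Low-dimensional linear programming.** The outer loop of our randomized algorithm is that of Clarkson (1995). Its derandomization by Chazelle & Matoušek (1996) reads all constraints, which in our model costs order $L$ queries per agent. Distributed algorithms (Assadi et al., 2019; Vempala et al., 2020) let parties send arbitrary messages about their constraints. We also use the center-of-gravity method (Levin, 1965), Diophantine rounding (Grötschel et al., 1988), and barycentric spanners (Awerbuch & Kleinberg, 2004).

**Sampling and voting.** Our schedule was suggested by boosting (Freund, 1995) and by bandit algorithms that avoid a $\log n$ factor (Audibert & Bubeck, 2009). Its analysis combines double sampling (Haussler & Welzl, 1987) with a count of low-rank sign matrices, as in Srebro et al. (2004). The additional difficulty here is that the sampled entries depend on earlier answers.

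## 2 Preliminaries

Let $n,m\ge2$, let $Q=1/\varepsilon\ge2$ be an integer, and let $\Delta$ be the probability simplex with vertices $\mathbf e_1,\dots,\mathbf e_m$. Logarithms have base two, so $L\ge1$. Agent $i\in[n]$ has hidden utilities $u_i\in\{0,\varepsilon,\dots,1\}^m$ and a hidden threshold $\tau_i\in\{\varepsilon,\dots,1\}$. It *accepts* $\mathbf x\in\Delta$ if $\langle u_i,\mathbf x\rangle\ge\tau_i$. Every agent accepts some vertex and rejects another. The task is to return a lottery that all agents accept, or NULL if there is none.

**Costs.** A query asks one agent about one lottery. Queries within a round are chosen before any of them is answered. A *$B$-batched* algorithm makes at most $B$ queries per round. Our randomized algorithms are Las Vegas (always correct), and their costs are worst-case expectations. Limits on rounds or batch size hold on every execution. Offline computation is free.

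**Two alternatives.** For $m=2$, identify a lottery with $\beta=x_2$. Let $\Gamma_\varepsilon$ be the set of fractions in $(0,1]$ with denominator at most $Q$, so that $|\Gamma_\varepsilon|=\Theta(Q^2)$. A *lower-bound agent* requires $\beta\ge\gamma$, and an *upper-bound agent* requires $\beta\le1-\gamma$, for some $\gamma\in\Gamma_\varepsilon$. Every such constraint can occur.

**Standard tools.** We use the following results; see Matoušek (2002) for the first.

- **Centerpoints and Radon points.** Every finite multiset in $\Delta$ has a *centerpoint* $\mathbf c\in\Delta$: each closed halfspace containing $\mathbf c$ contains at least a $1/m$ fraction of the multiset. Any $m+1$ points of $\Delta$ can be split into two parts whose convex hulls intersect.
- **Relative approximations** (Li et al., 2001; Har-Peled & Sharir, 2011). Take a finite set system of VC dimension at most $m$, and $0<p\le1/2$. There is a multiset of $\mathcal O((m/p)\log(1/p))$ elements in which every set of density $r$ has density $\hat r$ with $|\hat r-r|\le\frac14\max\{r,p\}$.
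- **Sign vectors** (Warren, 1968). For $s\ge\nu$, any $s$ real polynomials of degree at most two in $\nu$ variables realize at most $(8es/\nu)^\nu$ sign vectors in $\{+,-\}^s$.

## 3 Bounded Adaptivity (Two Alternatives)

We begin with $R$ rounds and unrestricted batches. For fixed $R$, the deterministic complexity is $\Theta(n\varepsilon^{-2/R})$ (Anonymous, 2027, Theorem 3.5).

**Theorem 3.1.** *Let $m=2$ and $R\ge2$. Every $R$-round algorithm with error at most $1/3$ needs $\Omega(n+(n/\varepsilon)^{2/R})$ expected queries. There is an $R$-round Las Vegas algorithm using $\mathcal O\big(R\,(n+(n/\varepsilon)^{2/R})\log^3n\big)$ expected queries.*

In particular, the two-round complexity is $\Theta(n/\varepsilon)$, so randomization does not help with two rounds. For $R=3$ and $n=\varepsilon^{-2}$, the best upper bound drops from $\mathcal O(n^{4/3})$ to $\mathcal O(n\log^3n)$.

The algorithm orders the undecided agents at random and gives the $k$th one a budget proportional to $1/k$. It thus tries every sample size at once. The lower bound hides two decisive agents among nearly identical ones, so that the first two rounds must be spread over everyone. Appendix A has the proofs.

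## 4 Bounded Parallelism (Any Number of Alternatives)

We now impose the cap $B$. We first prepare each constraint, then find lotteries for small groups, and finally combine these into a lottery for everyone. The proofs are in Appendix B.

### 4.1 Single Agents

The consensus set may be a single point, so we enlarge it slightly. Volume is $(m-1)$-dimensional and normalized by $\operatorname{vol}\Delta=1$.

**Lemma 4.1.** *After two nonadaptive stages of at most $mn$ queries each, one can define hidden linear forms $f_1,\dots,f_n$ on $\mathbb R^m$ and a known $V>0$ with $\log(1/V)=\mathcal O(m^2\log(mQ))$, such that the following hold for $F=\{\mathbf x\in\Delta:f_i(\mathbf x)\ge0\text{ for all }i\}$.*

1. *For $\mathbf x\in\Delta$, testing whether $f_i(\mathbf x)\ge0$ costs at most one query.*
2. *If a consensus lottery exists, then $\operatorname{vol}F\ge V$.*
3. *Any point of $F$ can be converted into an exact consensus lottery without queries.*

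From now on, agent $i$ *approves* $\mathbf x$ if $f_i(\mathbf x)\ge0$, and *objects* otherwise.

### 4.2 Small Groups

A *call* on a group $G$ either returns a lottery approved by all of $G$, or correctly ends the whole algorithm with NULL. Solving each call from scratch would pay for the precision every time. Instead, all calls share one shrinking polytope that contains $F$. Put

$$\lambda_b=1+\frac{\log L}{\log(b+1)},\qquad \Psi_b(T)=\min\Big\{4^m\Big(T+\frac L{\log(b+1)}\Big),\ \lambda_bT+\frac L{\log(b+1)}\Big\}.$$

**Lemma 4.2.** *Let $g,b,T$ be positive integers. Any adaptively chosen sequence of at most $T$ calls on groups of size at most $g$ can be served deterministically in $m^{\mathcal O(1)}\Psi_b(T)$ rounds, each with at most $gb$ queries.*

### 4.3 All Agents

The next lemma replaces the elimination of agents that is available on the line.

**Lemma 4.3.** *Let $M=16m$ and $T=M\ell_0$, where $\ell_0\ge1$ is a power of two. A call on any $n'$ agents can be served deterministically using*

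- *at most $T$ calls on groups of size $\mathcal O((1+n'/T)\,m^3\log m)$, and*
- *$\mathcal O((n'+T)\,m^3\log m)$ further tests, in at most $T$ nonadaptive stages.*

Algorithm 1 produces a sequence of proposals such that each agent objects to less than a $1/m$ fraction of them. Everyone then approves their centerpoint.

Each agent $i$ divides time into *periods*. During a period $J$, it joins the group only at the times in a list $\omega(i,J)\in J^\Lambda$. The table $\omega$ is fixed in advance and depends only on $n'$, $m$ and $T$. The parameters are
$$\Lambda=\lceil Cm^2\log m\rceil,\qquad U=n'+T,\qquad P=M(n'+U),\qquad g=\lceil2\Lambda P/T\rceil,$$
where $C$ is a large absolute constant.

A period ends with an *audit* of $\mathcal O(m^2\log m)$ tests. Let $r$ be the fraction of steps in the period at which the agent objects. The audit always *flags* the period if $r\ge1/M$, and never if $r<1/(4M)$. A flagged agent receives shorter periods for a while, and so joins groups more often.

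**Algorithm 1** Scheduling with audits

```
Give each agent a stack holding M copies of the length ℓ0.
for t = 1, ..., T do
    Each agent with no current period starts one at t,
      with the length on top of its stack.
    G_t ← agents i whose current period J has t in ω(i, J).
    if |G_t| ≤ g then x_t ← result of a call on G_t
    else x_t ← the zero vector        (the step is skipped)
    for each agent whose period ends at t do
        Pop the length ℓ of that period and audit the period.
        if it is flagged then push M copies of ℓ/2.
return a centerpoint of the nonzero vectors x_t.
```

Nobody objects to the zero vector, so skipped steps need no tests. The key step is to show that one table keeps the number of flags below $U$ on every instance. A union bound over instances would depend on $\varepsilon$, and one over their combinatorial types would cost a factor $\log n'$. We count only the audit histories and the signs at the scheduled entries.

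**Theorem 4.4.** *For all $n,m,\varepsilon$ and $B$, there are $B$-batched consensus algorithms with each of the following guarantees:*

1. *deterministic, with $m^{\mathcal O(1)}\kappa\,(n+L)$ queries;*
2. *deterministic, with $m^{\mathcal O(1)}\kappa\,\rho_{\rm det}$ rounds;*
3. *Las Vegas, with $\mathcal O(mn)+m^{\mathcal O(1)}L$ expected queries;*
4. *Las Vegas, with $m^{\mathcal O(1)}\rho_{\rm rand}$ expected rounds.*

*For every fixed $m$, the optimal costs are $\Theta(n+L)$, $\Theta(\rho_{\rm det})$, $\Theta(n+L)$ and $\Theta(\rho_{\rm rand})$, respectively. The randomized lower bounds allow error $1/3$.*

The coefficient of $L$ must grow at least quadratically.

**Proposition 4.5.** *For $\varepsilon\le1/3$, every consensus algorithm with error at most $1/3$ needs $\Omega(n+\min\{m,n\}^2L)$ expected queries.*

Thus, when $n=\Theta(m)$, learning every constraint with $\mathcal O(nmL)$ queries is optimal.

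## 5 Conclusion

For any fixed menu, consensus under a batch cap costs the same, up to constants, as it does for two alternatives. Several gaps remain. We have not determined the best polynomial in $m$, or whether $\kappa$ can be removed. The table in Algorithm 1 comes from the probabilistic method, and we make no claim about running time. For a fixed number of rounds, the randomized complexity is still open for $m\ge3$, and a polylogarithmic gap remains for $m=2$ and $R\ge3$.

## A Proofs for Section 3

### A.1 Upper bound in Theorem 3.1

*Proof.* List $\{0\}\cup\Gamma_\varepsilon$ as $\gamma_0<\dots<\gamma_{W-1}$. Let $y_i$ be the index of agent $i$'s endpoint if it is a lower-bound agent, and let $y_i=0$ otherwise. Query everyone at $\beta=0$ in round one. For real $0<z\le W-1$, we have $y_i\ge z$ exactly when agent $i$ rejects both $0$ and $\gamma_{\lceil z\rceil-1}$. Each comparison "$y_i\ge z$" therefore costs at most one more query.

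We find $\max_iy_i$. A parallel copy with the alternatives swapped finds the smallest upper bound, and the two results solve the problem.

**The algorithm.** Let $[l_i,h_i]$ be the integer interval of values consistent with the comparisons made so far. Put
$$\ell=\max_il_i,\qquad I=\{i:h_i>\ell\},\qquad w=\max_ih_i-\ell .$$
Stop if $I$ is empty, since the maximum is then $\ell$. Let $H=1+2\ln(n+1)$ and $q=\max\{n,\,4H(n^2W)^{1/R}\}$. In each of the first $R-1$ rounds, order $I$ uniformly at random and treat the agent in position $k$ as follows.

- In round one, compare it with the multiples of $Wk/q$ in $(0,W)$.
- In later rounds, set $o=\ell-w/n$. Compare it with the numbers $o+(w/n)(1+k/q)^j$, for $j\ge0$, that are at most $\ell+w$.

Each such round uses $\sum_k\mathcal O((q/k)\log n)=\mathcal O(q\log^2n)$ queries. In round $R$, compare every agent of $I$ with every integer in $(\ell,\ell+w]$. This determines the maximum at cost at most $|I|w$.

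**The last round is cheap.** Define $\Sigma=w+\sum_i(y_i-\ell)_+$ and $\Phi=|I|\Sigma$. Condition on the state before one of the rounds $2,\dots,R-1$, and use primes for the state after it.

Agents with $y_i<\ell$ leave $I$, because $\ell$ is a comparison point. If $I$ has no other agents, then $\Phi'=0$. Otherwise put $d_i=y_i-o$ for the other agents of $I$, and let $\delta=\max d_i$. Such an agent in position $k_i\le q$ satisfies
$$h_i'-l_i'\le\delta k_i/q,\qquad l_i'-o\ge d_i/2,\qquad h_i'-o\le2d_i .$$
Every $i\in I'$ therefore has $2d_i>\ell'-o\ge\delta/2$. Since $\sum d_i\le\Sigma$, we get $|I'|\le4\Sigma/\delta$ for every ordering.

Next, $w'\le\delta|I|/q$. Rank $I$ by decreasing value, with ties broken in a fixed way, and let $K_j$ be the earliest position held by one of the top $j$ agents. The $j$th largest value exceeds $\ell'$ by at most $\delta K_j/q$, and $\mathbb EK_j=(|I|+1)/(j+1)$. Summing over $j$ gives $\mathbb E\Sigma'\le H\delta|I|/q$. Hence $\mathbb E\Phi'\le(4H/q)\Phi$.

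In round one, the same estimate for $\Sigma'$ holds with $\delta=W$, so $\mathbb E\Phi'\le n^2WH/q$. The expected cost of round $R$ is thus at most
$$n^2W(4H/q)^{R-1}\le(n^2W)^{1/R}.$$
Since $W=\Theta(\varepsilon^{-2})$, the bound follows. □

### A.2 Lower bound in Theorem 3.1

*Proof.* Suppose the worst-case expected cost is $\bar q$. Then $\bar q=\Omega(n)$ (Anonymous, 2027, Theorem 4.6), so $q=\max\{n,\lceil15\bar q\rceil\}$ is $\mathcal O(\bar q)$. Abort before any batch that would take the total above $q$. By Markov's inequality, the success probability remains at least $0.6$.

Let $Z=|\Gamma_\varepsilon|-1$ and $t=\lceil30q/n\rceil\le31q/n$. It suffices to prove
$$Z\le5t^2(2q+1)^{R-2},\tag{1}$$
since this gives $q=\Omega((n^2Z)^{1/R})$. We may assume $Z\ge t^2$. Put $s=\lfloor Z/t^2\rfloor\ge Z/(2t^2)$. Split the first $t^2s$ values of $\Gamma_\varepsilon$ into $t$ consecutive blocks, and split each block into $t$ consecutive sub-blocks of size $s$.

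Use $\lfloor n/2\rfloor\ge n/3$ lower-bound agents, and make the rest upper-bound agents. Choose independently and uniformly a value $\alpha$ among the $t^2s$ values, a lower-bound agent $i$, and an upper-bound agent $j$. These two agents have endpoint $\alpha$. The other lower-bound agents use the minimum of $\alpha$'s block, and the other upper-bound agents use its maximum. The unique consensus is $\alpha$. Fix random bits for which the algorithm succeeds with probability at least $0.6$ on this distribution.

Let $E_1$ be the event that the first batch queries $i$ or $j$ in the closed interval spanned by $\alpha$'s block. Its probability is at most $q\cdot(3/n)\cdot(1/t)\le0.1$. Outside $E_1$, the first answers are those of a reference instance in which $i$ and $j$ also use the ends of the block.

The second batch on the reference instance depends only on the block. Let $E_2$ be the event that this batch queries $i$ or $j$ in the closed interval spanned by $\alpha$'s sub-block. The same calculation gives $\Pr[E_2]\le0.1$.

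Outside $E_1\cup E_2$, the answers in the first two rounds are determined by $i$, $j$ and the sub-block. With these fixed, each later batch has at most $2q+1$ answer vectors as $\alpha$ varies. So at most $(2q+1)^{R-2}$ of the $s$ values are answered correctly. Therefore $0.6\le0.2+(2q+1)^{R-2}/s$, which gives (1). □

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

*Proof.* Set $D=3mQ$, $\sigma=1/(2QD^m)$ and $V=(\sigma/Q)^{m-1}$. Fix an agent and let $v=Q(u-\tau\mathbf 1)\in\mathbb Z^m$. The agent accepts $\mathbf x$ exactly when $\langle v,\mathbf x\rangle\ge0$.

Query all vertices and pick a rejected vertex $\mathbf e_r$. Then query $(1-\varepsilon)\mathbf e_j+\varepsilon\mathbf e_r$ for every accepted $\mathbf e_j$. Since $0<v_j-v_r\le Q$, this lottery is accepted exactly when $v_j\ge1$. There are two cases.

- Some $v_a\ge1$. Fix such an $a$ and put $c=v_a$.
- Otherwise, the agent accepts exactly the face spanned by its accepted vertices. Replace $v$ by the known vector that is $0$ on those vertices and $-1$ on the others, and put $c=1$.

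Define $f(\mathbf x)=\langle v,\mathbf x\rangle/c+\sigma\sum_jx_j$.

For part 1, in the first case $f(\mathbf x)\ge0$ exactly when the agent accepts $(\mathbf x+\sigma\mathbf e_a)/(1+\sigma)$. In the second case $f$ is known.

For part 2, let $\mathbf x^*$ be a consensus lottery. Since $\|v\|_\infty\le Q$ and $c\ge1$, the set $F$ contains $(1-\sigma/Q)\mathbf x^*+(\sigma/Q)\Delta$, which has volume $V$.

For part 3, let $\mathbf x\in F$. Dirichlet's approximation theorem gives an integer $1\le k\le D^m$ and $\mathbf p\in\mathbb Z^m$ with $\|k\mathbf x-\mathbf p\|_\infty\le1/D$. The vector $\mathbf p$ is nonnegative and nonzero. For every agent,
$$\langle v,\mathbf p\rangle\ge-kc\sigma-mQ/D\ge-\tfrac12-\tfrac13>-1 .$$
The left side is an integer, so $\mathbf p/\|\mathbf p\|_1$ is a consensus lottery. □

We record some properties for later use. On $\Delta$, every form satisfies $|f|\le2Q$ and $\max f-\min f\ge1$. If $f$ is not known, then $f(\mathbf e_a)=1+\sigma$ and $f(\mathbf e_r)\le-\sigma$.

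### B.2 Proof of Lemma 4.2

Write $\|f\|_K=\max_K|f|$ and $\operatorname{osc}_Kf=\max_Kf-\min_Kf$. Let $K'\subseteq K\subseteq\Delta$ be full-dimensional convex bodies, let $\mathbf c$ be the centroid of $K$, and let $f$ be affine and nonconstant on $\Delta$. Then
$$\operatorname{osc}_Kf\le m\big(f(\mathbf c)-\min_Kf\big),\qquad \frac{\operatorname{vol}K'}{\operatorname{vol}K}\le m\,\frac{\operatorname{osc}_{K'}f}{\operatorname{osc}_Kf}.\tag{2}$$
The first inequality is the classical Minkowski–Radon bound. The second holds because $K$ contains the two cones joining its largest level section to a minimizer and a maximizer of $f$. Applying it to $K\subseteq\Delta$ shows that $\|f_i\|_K\ge V/(2m)$ whenever $\operatorname{vol}K\ge V$.

An *$\eta$-cover* of $f$ on $K$ is a possibly empty polytope $A\subseteq K$ with
$$K\cap\{f\ge0\}\subseteq A\subseteq\{f\ge-\eta\|f\|_K\}.$$

**Lemma B.1.** *Let $K\subseteq\Delta$ be a known polytope with $\operatorname{vol}K\ge V$, and let $0<\eta\le1/2$. An $\eta$-cover of any $f_i$ on $K$ can be found*

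*(a) with $\mathcal O(4^mm/\eta)$ nonadaptive tests, or*

*(b) in $\mathcal O\big(m+m\log(mL/\eta)/\log(b+1)\big)$ rounds of at most $b$ tests.*

*Proof.* Write $f=f_i$. Take a simplex of maximum volume in $K$, with vertices $\mathbf p_1,\dots,\mathbf p_m$ and barycentric coordinates $\mu_1,\dots,\mu_m$. Replacing $\mathbf p_j$ by $\mathbf x$ multiplies its volume by $|\mu_j(\mathbf x)|$, so $|\mu_j|\le1$ on $K$.

(a) Let $K^+=\{\mathbf x\in\Delta:\mu_j(\mathbf x)\le1\text{ for all }j\}\supseteq K$. On $K^+$ we have $\sum_j|\mu_j|\le2m$, and hence $|f|\le2m\|f\|_K$. The polytope $K^+$ has at most $2m$ facets, so it has at most $4^m$ edges.

Cut each edge into $\lceil4m/\eta\rceil$ equal segments and test all their endpoints. On each segment, $f$ varies by at most $\eta\|f\|_K$. Take the convex hull of the segments that have an approved endpoint. On this hull, $f\ge-\eta\|f\|_K$. Every vertex of $K^+\cap\{f\ge0\}$ lies on an edge of $K^+$, and thus on one of these segments. Intersecting the hull with $K$ gives a cover.

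(b) Assume that $f$ is not known. For $\mathbf x\in\Delta$, first test its sign. If $f(\mathbf x)<0$, a test at $(\mathbf x+s\mathbf e_a)/(1+s)$ compares the ratio $|f(\mathbf x)|/f(\mathbf e_a)$ with $s>0$. If $f(\mathbf x)\ge0$, using $\mathbf e_r$ instead compares $f(\mathbf x)/|f(\mathbf e_r)|$ with $s$.

Put $\xi=\eta/(8m)$ and $\zeta=\xi V/(4mQ)$. Run a $(b+1)$-ary search over the geometric progression from $\zeta$ to $2Q/\sigma$ with ratio $1+\xi$, which has $(mL/\eta)^{\mathcal O(1)}$ terms. The search either estimates the ratio from below within a factor $1+\xi$, or shows that it is at most $\zeta$. In the latter case, use the estimate zero.

Apply this first to $\mathbf e_r$, whose ratio is at least $\sigma/2>\zeta$, and then to $\mathbf p_1,\dots,\mathbf p_m$. Since $f(\mathbf e_a)$ is known, we obtain every $f(\mathbf p_j)$ with error at most
$$\max\{2\xi|f(\mathbf p_j)|,\,2Q\zeta\}\le2\xi\|f\|_K .$$
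The affine interpolant $\hat f$ of these estimates satisfies $\|\hat f-f\|_K\le(\eta/4)\|f\|_K$. Hence $K\cap\{\hat f\ge-(\eta/2)\|\hat f\|_K\}$ is a cover. The $m+1$ searches take the stated number of rounds. □

*Proof of Lemma 4.2.* Fix $z\ge2$ and put $\eta=1/(2m^2z)$. Keep one polytope $K$ across all calls, starting from $\Delta$. To serve a call on $G$, repeat the following steps.

1. If $\operatorname{vol}K<V$, stop with NULL.
2. Test all of $G$ at the centroid of $K$, and return the centroid if everyone approves.
3. Otherwise *refine*: replace $K$ by the intersection of $\eta$-covers on $K$ of all $f_i$ with $i\in G$.

The inclusion $F\subseteq K$ is preserved, so NULL is correct by Lemma 4.1.

Suppose a refinement $K\to K'$ is followed by another one in the same call. Then $\operatorname{vol}K'\ge V$, and some $i\in G$ objects to the centroid $\mathbf c'$ of $K'$. Since $f_i\ge-\eta\|f_i\|_K$ on $K'$, the first inequality in (2) gives $\operatorname{osc}_{K'}f_i\le m\eta\|f_i\|_K$. Also $|f_i(\mathbf c')|\le\eta\|f_i\|_K$, so $\operatorname{osc}_Kf_i\ge\|f_i\|_K/2$. The second inequality in (2) now gives $\operatorname{vol}K'\le\operatorname{vol}K/z$.

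There are therefore at most $T+\log(1/V)/\log z$ refinements. The number of centroid rounds exceeds the number of refinements by at most $T$. Compute the covers for all of $G$ in parallel, with $b$ tests per agent per round.

With $z=b+1$ and Lemma B.1(a), a refinement takes $\mathcal O(4^mm^3)$ rounds. With $z=(b+1)L$ and Lemma B.1(b), it takes $m^{\mathcal O(1)}\lambda_b$ rounds, where $\lambda_b=\log z/\log(b+1)$. Since $\log(1/V)\le m^{\mathcal O(1)}L$, these two choices give the two terms of $\Psi_b(T)$. □

### B.3 Proof of Lemma 4.3

**Audits.** When a period $J$ ends, the vectors $(\mathbf x_t)_{t\in J}$ are known. The sets $\{t\in J:\langle\mathbf a,\mathbf x_t\rangle<0\}$, for $\mathbf a\in\mathbb R^m$, have VC dimension at most $m$. Take a relative approximation with $p=1/M$, test the agent on it, and flag the period if $\hat r\ge p/2$. If $r\ge p$, then $\hat r\ge3p/4$. If $r<p/4$, then $\hat r<p/2$. So the audit behaves as described and uses $\mathcal O(m^2\log m)$ nonadaptive tests.

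A period $\{t\}$ of length one is never flagged, because its agent belongs to $G_t$. No stack empties before time $T$, because its initial lengths sum to $T$. Hence Algorithm 1 is well defined.

**Lemma B.2.** *There is a table $\omega$ such that fewer than $U$ periods are flagged, for all linear forms $f_i$ and all valid answers to the calls.*

*Proof.* Draw every entry of every list $\omega(i,J)$ independently and uniformly from $J$.

*There are few histories.* Order the audits by time, breaking ties by agent. The agent and period of each audit are determined by the outcomes of earlier audits, through a rule that involves neither $\omega$ nor the instance. Each audit pops one stack entry, and fewer than $P$ entries are created before the $U$th flag. That flag, if it occurs, is therefore among the first $P$ audits. It follows that the set $\mathcal F$ of the first $U$ flagged pairs $(i,J)$ lies in a fixed family of size at most
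$$\binom PU\le(2eM)^U .$$

*Each history is unlikely.* Fix $\mathcal F$ in this family. Let $E_{\mathcal F}$ be the event that there exist linear forms $f_1,\dots,f_{n'}$ and vectors $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^m$ such that, for every $(i,J)\in\mathcal F$,

- $f_i(\mathbf x_t)<0$ for at least $|J|/(4M)$ times $t\in J$, and
- $f_i(\mathbf x_t)\ge0$ for every $t$ in $\omega(i,J)$.

This event depends only on $\omega$. It holds whenever some execution has $\mathcal F$ as its first $U$ flagged pairs.

The lists indexed by $\mathcal F$ contain $s=\Lambda U$ independent draws. Give each draw an independent copy. Call a draw $t$ from a list of agent $i$ *negative* if $f_i(\mathbf x_t)<0$. On $E_{\mathcal F}$, fix a witness. The number of negative copies is a sum of independent indicators with mean at least $s/(4M)\ge8$. By Chebyshev's inequality, it is at least $s/(8M)$ with probability at least $1/2$. Thus $\Pr[E_{\mathcal F}]\le2\Pr[E']$, where $E'$ is the event that some forms and vectors make no original negative and at least $s/(8M)$ copies negative.

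Swapping each draw with its copy by an independent fair coin preserves the distribution. Condition on the $2s$ values before the swaps. For a fixed set of at least $s/(8M)$ draws, the probability that all of them end up as copies is at most $2^{-s/(8M)}$.

It remains to count the possible sets of negative draws. By scaling the forms, we can make all negative values smaller than $-1$. Each such set then corresponds to a strict sign vector of the $2s$ polynomials $f_i(\mathbf x_t)+1$. These are quadratic in the $m(n'+T)=mU$ coordinates of the forms and vectors. By Warren's theorem, there are at most $(16e\Lambda/m)^{mU}$ such sets.

A union bound now gives
$$\Pr\Big[\bigcup_{\mathcal F}E_{\mathcal F}\Big]\le2\Big(2eM\,(16e\Lambda/m)^m\,2^{-\Lambda/(8M)}\Big)^U .$$
With $M=16m$ and $\Lambda=\lceil Cm^2\log m\rceil$, this is less than one for a large enough absolute constant $C$. □

Fix a table that avoids all the events $E_{\mathcal F}$. It can be found offline by exhaustive search, since each event is a first-order statement over the reals.

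*Proof of Lemma 4.3.* By Lemma B.2, at most $P$ periods are ever started. The audits therefore use $\mathcal O(Pm^2\log m)$ tests, in one stage per step. Together with the definition of $g$, this gives the stated costs. Moreover, $\sum_t|G_t|\le\Lambda P$, so at most $T/2$ steps are skipped.

Suppose that no call returns NULL. Fix an agent, and let $\phi$ be the total length of its flagged periods. Its stack is always sorted with the shortest length on top, and it holds at most $M$ entries of each length. The lengths on the stack thus sum to at most $2M\ell_0=2T$. The popped lengths sum to at most $T$, and the lengths ever created sum to $T+M\phi/2$. Hence $\phi\le4T/M$.

Unflagged completed periods contain at most $T/M$ objections. An unfinished last period contains at most $\ell_0=T/M$. The agent therefore objects at most $6T/M$ times, which is at most a fraction $12/M<1/m$ of the nonzero vectors.

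If the agent objected to their centerpoint $\mathbf c$, the halfspace $\{f_i\le f_i(\mathbf c)\}$ would contain at least a $1/m$ fraction of them. The agent would object to all of those, a contradiction. □

### B.4 Proof of Theorem 4.4

*Proof.* Apply Lemma 4.1, which takes at most $2mn$ queries and $2\lceil mn/B\rceil$ rounds. It remains to serve one call on all agents.

Take any $n'$ agents and an integer $1\le b\le B$, and put $g_0=\lfloor B/b\rfloor\ge B/(2b)$. Use Lemma 4.3 with the least admissible $T\ge n'/g_0$, so that $T=\mathcal O(m+n'b/B)$. Its groups have size at most $m^{\mathcal O(1)}g_0$. Each round of Lemma 4.2 can therefore be split into $m^{\mathcal O(1)}$ batches of size at most $B$. The audits take $T+m^{\mathcal O(1)}(n'+T)/B\le m^{\mathcal O(1)}T$ rounds. So a call on $n'$ agents can be served deterministically in
$$m^{\mathcal O(1)}\,\Psi_b(1+n'b/B)\quad\text{rounds.}\tag{3}$$

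**Deterministic bounds.** Note that $\Psi_b(X)\le\kappa\,(X+L/\log(b+1))$. Using (3) with $B=b=1$ and $n'=n$ proves part 1, since a sequential algorithm respects every cap.

For part 2, put $\theta=\min\{B,BL/n\}$ and $b=\max\{1,\lfloor\sqrt\theta\rfloor\}$. Then $\log(b+1)=\Theta(\log(2+\theta))$. If $b=1$, then $nb/B=n/B$. Otherwise $nb/B\le Lb/\theta\le L/b\le L/\log(b+1)$. In both cases, (3) is at most $m^{\mathcal O(1)}\kappa\,\rho_{\rm det}$.

**Randomized bounds.** An *attempt* starts with a set $G$ of $\lceil2m\sqrt n\ln(n+1)\rceil$ agents, drawn uniformly with replacement. For $j=1,\dots,m+1$, it serves a call on $G$ by (3) and tests all agents at the result $\mathbf y_j$. If more than $\sqrt n$ agents object, a new attempt begins. Otherwise the objecting agents are added to $G$.

In a completed attempt, each agent objects to at most one $\mathbf y_j$. It therefore approves all points in one of the two parts of a Radon partition. A common point of the two convex hulls lies in $F$.

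By the Sauer–Shelah lemma, there are at most $(n+1)^m$ sets of the form $\{i:f_i(\mathbf x)<0\}$. The sample misses a given set of more than $\sqrt n$ agents with probability at most $(n+1)^{-2m}$. So with probability at least $1/2$ it meets all such sets, and the attempt is not restarted. The expected number of attempts is at most two.

Every call is on $n'=\mathcal O(m\sqrt n\log n)=\mathcal O(mn^{2/3})$ agents. Choose $b=\lfloor B^{1/3}\rfloor$. Then $\log(b+1)\ge\frac13\log(B+1)$, and
$$X:=1+n'b/B=\mathcal O\big(m(1+(n/B)^{2/3})\big).$$
We have $\lambda_bX\le X^{3/2}+\lambda_b^3$ and $\lambda_b^3=\mathcal O(1+L/\log(b+1))$. Hence (3) is at most $m^{\mathcal O(1)}\rho_{\rm rand}$. Testing all agents adds at most $(m+1)\lceil n/B\rceil$ rounds per attempt. This proves part 4.

With $B=1$, the same algorithm uses $\mathcal O(mn)+m^c(\lambda_1n^{2/3}+L)$ expected queries, for an absolute constant $c$. Since $m^c\lambda_1n^{2/3}\le n+m^{3c}\lambda_1^3$ and $\lambda_1^3=\mathcal O(L)$, part 3 follows.

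**Lower bounds.** Given a two-alternative instance, add $m-2$ copies of the second alternative. A lottery $\mathbf x$ then receives the same answers as $(x_1,1-x_1)$. The lower bounds of Anonymous (2027, Theorem 4.6) therefore hold for every $m$. They are $\Omega(\rho_{\rm det})$ rounds deterministically, and $\Omega(n+L)$ queries and $\Omega(\rho_{\rm rand})$ rounds with error at most $1/3$. For fixed $m$, the factor $\kappa\le4^m$ is constant, so the bounds match. □

### B.5 Proof of Proposition 4.5

*Proof.* The bound $\Omega(n+L)$ was just shown, so we may assume $k=\lfloor\min\{m,n\}/4\rfloor\ge1$. Any integer vector $v$ with $\min v<0\le\max v$ and $\max v-\min v\le Q$ defines a valid constraint $\langle v,\mathbf x\rangle\ge0$: take $u=\varepsilon(v-(\min v)\mathbf 1)$ and $\tau=-\varepsilon\min v$.

Let $d=Q-1\ge2$, and name the first $2k$ coordinates $y_1,\dots,y_k,z_1,\dots,z_k$. For a matrix $a\in\{1,\dots,d\}^{k\times k}$, impose
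$$y_{j+1}=d\,y_j\quad(j<k),\qquad z_l=\sum_ja_{lj}\,y_j\quad(l\le k),$$
using two agents per equation. One more agent forces the remaining coordinates to be zero. This uses $4k-1\le n$ agents, and the others are duplicates.

The consensus lottery is unique. It determines $a$, because $z_l/y_1=\sum_ja_{lj}d^{\,j-1}$ and such expansions are unique. We thus have $d^{k^2}$ instances with pairwise different required outputs. Solving all of them with error at most $1/3$ takes $\Omega(\log d^{k^2})=\Omega(k^2L)$ expected binary queries, by the decision-tree bound of Anonymous (2027, Lemma D.2). □
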